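\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ldp}{\lambda^{\mathrm{dp}}}
\newcommand{\lc}{\lambda^{\mathrm{c}}}
\newcommand{\mdp}{\mu^{\mathrm{dp}}}
\newcommand{\mc}{\mu^{\mathrm{c}}}

\begin{document}

\title{A Short Proof of Regularity and Verification\\ for a Two-Sided Data Pricing Problem}
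\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the pricing problem of Bo, Yang and Huang, in which a platform's data stock is an Ornstein--Uhlenbeck process with jumps of bounded, controlled intensity. They show that the value function is the unique viscosity and classical solution of the HJB equation with growth of order $m$, and that feedback prices are optimal. We give a short, self-contained proof. In natural scale the equation becomes a monotone fixed-point problem with kernel $\frac12e^{-|s|}$, and iteration produces a $C^2$ solution directly. One barrier function then gives both uniqueness and verification. We assume continuous coefficients with growth of order $m$, a bounded quality function, jump sizes with a moment of order $2m$, and shape conditions on the valuation distributions. The original hypotheses imply ours, and any positive discount rate is allowed.
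\end{abstract}

\section{Introduction}

A data platform sets prices on two sides of a market. Its bid to providers determines how fast its database grows, and the size of the database determines what consumers will pay for its products. Sales do not use up the stock, although age does. The problem therefore differs from the pricing of a physical inventory, for which \citet{GV94} developed the intensity control approach.

\citet{BYH26} model such a platform by a controlled jump-diffusion. Their main result, stated as Theorems 3.1, 4.1 and 4.2, is that the value function is the unique viscosity solution of the Hamilton--Jacobi--Bellman (HJB) equation in a polynomial growth class, that it is the unique classical solution in this class, and that the maximizers in the equation are optimal prices. Their proof, the only one we know, follows \citet{DL13}. The viscosity property comes from the dynamic programming principle. Comparison comes from doubling the variables and the Crandall--Ishii lemma. Smoothness comes from freezing the nonlocal term, which requires the equivalence of two notions of viscosity solution, the solvability of Dirichlet problems and further comparison principles. Finally, Lipschitz estimates on the optimal bid are used to solve the closed-loop state equation.

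This paper proves all three statements by constructing the smooth solution first. In the natural scale $s$ of the diffusion, the HJB equation takes the form $u-u_{ss}=\cB u$. Because the drift is mean reverting and the jump intensity is bounded, the scale can be normalized so that $\cB$ preserves order. Inverting the left side is convolution with $\frac12e^{-|s|}$, so an increasing iteration converges to a solution, and the kernel makes this solution $C^2$. Once it is available, the solution itself, perturbed by a barrier, is the only test function needed for uniqueness. None of the tools listed in the previous paragraph is used. Beyond calculus and the convergence theorems of integration, we need only It\^o's formula and the martingale property of stochastic integrals. The proof works under Assumption~\ref{ass}, which is weaker than the original one: the discount rate need only be positive, the provider intensity need not be Lipschitz, and the cost need not be convex.

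The ingredients are classical, and our contribution is to combine them for this problem. The closest precedent for the strategy is \citet{B09}, who replaced a viscosity proof of smoothness for the American put under compound Poisson jumps by a monotone iteration followed by verification. Iteration between lower and upper solutions is the method of \citet{S72}. \citet{WZ01} use it on the whole line, with exponential kernels, for second-order equations with delay. Adding a bound for the jump rate to both sides of a Bellman equation is the uniformization device of \citet{L75}. Polynomial barriers are standard for discounted HJB equations (see, e.g., \citealp{TWZ24}). It is also well known that comparison with a smooth solution needs no doubling of variables (cf.\ \citealp{CIL92}), and that an equation with finitely many jumps can be solved one jump at a time (cf.\ \citealp{IW89}).

Section~\ref{sec:form} states the problem and proves two preliminary lemmas. Section~\ref{sec:hjb} constructs a classical solution and shows that there is no other viscosity solution with the same growth. Section~\ref{sec:ver} identifies it with the value function, and Theorem~\ref{thm:main} there is the full result. Section~\ref{sec:ex} treats exponential valuations.

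\section{Problem Formulation}\label{sec:form}

We recall the model of \citet{BYH26}. Fix $\delta,\sigma,\rho>0$ and a probability measure $\nu$ on $\R_+=[0,\infty)$ with mean $\bar y$. Let $\mathbb F$ be a filtration satisfying the usual conditions, $W$ an $\mathbb F$-Brownian motion, and $\mathcal N(dt,dy,dz)$ an $\mathbb F$-Poisson random measure on $\R_+^3$ with intensity $dt\,\nu(dy)\,dz$. The valuations of providers and consumers have distribution functions $\mdp$ and $\mc$ on $\R_+$, with $\mdp(0)=\mc(0)=0$.

\medskip
$\bullet$ \textbf{Data acquisition:} When the stock is $x$, providers arrive at rate $\ldp(x)$. Each accepts a unit bid $p$ with probability $\mdp(p)$ and then delivers a volume with law $\nu$. The stock evolves as
\begin{equation}\label{state}
X_t=x-\delta\int_0^tX_r\,dr+\sigma W_t+\int_0^t\!\int_{\R_+^2}y\,\mathbf 1_{\{z\le\ldp(X_{r-})\mdp(p_r)\}}\,\mathcal N(dr,dy,dz).
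\end{equation}

$\bullet$ \textbf{Data monetization:} Consumers arrive at rate $\lc(x)$. Each buys a product of quality $g(x)$ at price $q$ with probability $1-\mc(q/g(x))$. After payments to providers and an operating cost $\Phi$, the profit rate is
\[
F(x,p,q):=\lc(x)\bigl(1-\mc(q/g(x))\bigr)q-\ldp(x)\mdp(p)\,p\bar y-\Phi(x).
\]

Let $\cG_k$ be the set of Borel functions $u:\R\to\R$ such that $u(x)/(1+|x|^k)$ is bounded. The following conditions are in force throughout.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[{\rm(i)}] $\ldp:\R\to\R_+$ and $g:\R\to(0,\infty)$ are continuous and bounded. We fix $\Lambda>0$ with $\ldp\le\Lambda$.
\item[{\rm(ii)}] For some $m\ge1$, the functions $\lc\ge0$ and $\Phi$ are continuous and lie in $\cG_m$, and $\int y^{2m}\nu(dy)<\infty$.
\item[{\rm(iii)}] $\mdp$ and $\mc$ are continuous. On $(0,b)$, where $b:=\inf\{p:\mdp(p)=1\}\le\infty$, the function $\mdp$ has a positive derivative and $p+\mdp(p)/(\mdp)'(p)$ is strictly increasing. The function $1/(1-\mc)$ is strictly convex on $\{\mc<1\}$, and $q(1-\mc(q))\to0$ as $q\to\infty$.
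\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:ass}
Assumption 2.1 of \citet{BYH26} implies these conditions. In particular, it bounds the difference quotients of $\mdp/(\mdp)'$ locally from below by a constant greater than $-1$, which gives the monotonicity in (iii). It also requires that $\ldp$ be Lipschitz, that $\Phi$ be convex, and that
\[
\rho>\frac{\sigma^2}2\max\{m-1,1\}+\|\ldp\|_\infty\Bigl(2^{m/2}\int(1+y^2)^{m/2}\nu(dy)-1\Bigr).
\]
We use none of these three requirements. The polynomial growth condition of that paper, introduced in its Lemma 2.1 and used in its comparison and verification proofs, is the bound that defines $\cG_m$.
\end{remark}

Equation \eqref{state} can be solved path by path. The atoms $(T_j,y_j,z_j)$ of $\mathcal N$ with $z_j\le\Lambda$ occur at the times $T_1<T_2<\cdots$ of a Poisson process of rate $\Lambda$, and no other atom contributes. Between these times $X$ solves the linear equation $dX_t=-\delta X_tdt+\sigma dW_t$. At $T_j$ it jumps by $y_j$ if $z_j\le\ldp(X_{T_j-})\mdp(p_{T_j})$, and otherwise it does not jump. By induction on $j$, there is a unique adapted c\`adl\`ag solution. This holds for any predictable $p\ge0$, and equally for a feedback $p_t=\pi(X_{t-})$ with $\pi\ge0$ Borel and $X_{0-}:=x$.

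Let $\cU$ consist of the predictable $\R_+^2$-valued processes $(p,q)$ with $\E\int_0^t(p_r+q_r)\,dr<\infty$ for all $t$. The objective and the value function are
\begin{equation}\label{value}
J(x;p,q):=\E\int_0^\infty e^{-\rho t}F(X_t,p_t,q_t)\,dt,\qquad V(x):=\sup_{(p,q)\in\cU}J(x;p,q).
\end{equation}
We show in Section~\ref{sec:ver} that $J$ is well defined in $[-\infty,\infty)$. Under the bid $p$, the generator of $X$ is $\cA+\ldp(x)\mdp(p)\cD$, where
\[
\cA u(x):=\frac{\sigma^2}2u''(x)-\delta xu'(x),\qquad \cD u(x):=\int\bigl(u(x+y)-u(x)\bigr)\nu(dy).
\]
For $y\ge0$ we have
\begin{equation}\label{shift}
\sqrt{1+(x+y)^2}\le(1+y)\sqrt{1+x^2}.
\end{equation}
Hence, for $k\in\{m,2m\}$, the operator $\cD$ maps $\cG_k$ into itself, and it preserves continuity there by dominated convergence. The next lemma supplies our barriers.

\begin{lemma}\label{lem:barrier}
Under Assumption~\ref{ass}, for $k\in\{m,2m\}$ there is $K_k\ge0$ such that $\psi_k(x):=K_k+(1+x^2)^{k/2}$ satisfies $\cA\psi_k\in\cG_k$ and
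\begin{equation}\label{barrier}
\cA\psi_k+\Lambda|\cD\psi_k|\le\frac\rho2\,\psi_k\quad\text{on }\R.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(x):=(1+x^2)^{k/2}$. Then $0\le x\phi'\le k\phi$ and $|\phi''|\le k^2\phi/(1+x^2)$, so $\cA\phi\in\cG_k$. The ratio $\phi(x+y)/\phi(x)$ tends to $1$ as $|x|\to\infty$, and it is at most $(1+y)^k$ by \eqref{shift}. Thus $\cD\phi/\phi\to0$ by dominated convergence. The continuous function $\cA\phi+\Lambda|\cD\phi|-\rho\phi/2$ is therefore negative outside a compact set, so it is at most $\rho K_k/2$ for some $K_k\ge0$. Since $\cA$ and $\cD$ vanish on constants, this is \eqref{barrier}.
\end{proof}

The prices will come from two static problems. The following lemma is the part of Lemma 2.2 of \citet{BYH26} that we need.

\begin{lemma}\label{lem:price}
Under Assumption~\ref{ass}, the function $q\mapsto q(1-\mc(q))$ attains its maximum $\gamma$ over $\R_+$ at a unique point $\hat q$. For each $z\in\R$, the function $p\mapsto\mdp(p)(z-p)$ has a unique maximizer $\hat p(z)$ over $\R_+$. Moreover, $\hat p$ is continuous and $\hat p(z)\le z^+$.
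\end{lemma}

\begin{proof}
The first function is continuous, is positive for small $q>0$ and vanishes at infinity, so it has a maximum $\gamma>0$. Its maximizers are zeros of the nonnegative, strictly convex function $1/(1-\mc(q))-q/\gamma$ on $\{\mc<1\}$, so there is only one.

The second function is continuous, vanishes at $0$ and is negative for $p>z^+$, so it has a maximizer in $[0,z^+]$. On $(0,b)$ its derivative has the sign of the strictly decreasing function $z-p-\mdp(p)/(\mdp)'(p)$, and for $p\ge b$ it equals $z-p$. Hence the maximizer is unique. If $z_n\to z$, then $\hat p(z_n)$ is bounded and each of its limit points is a maximizer for $z$. This proves continuity.
\end{proof}

By Lemma~\ref{lem:price}, the price $q=\hat qg(x)$ maximizes $F(x,p,\cdot)$. Put
\[
f:=\gamma\lc g-\Phi,\qquad H(z):=\sup_{p\ge0}\mdp(p)(z-p\bar y),\qquad \cI u(x):=\ldp(x)H(\cD u(x)).
\]
The HJB equation (2.8) of \citet{BYH26} is then
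\begin{equation}\label{hjb}
\rho u=\cA u+f+\cI u\quad\text{on }\R.
\end{equation}
Here $f$ is continuous and lies in $\cG_m$. The function $H$ vanishes at $0$ and is a supremum of affine functions with slopes in $[0,1]$, so it is nondecreasing and $1$-Lipschitz. Thus $\cI$ maps $\cG_m$ into itself, preserves continuity there, and satisfies
\begin{equation}\label{lip}
\cI0=0,\qquad|\cI u_1-\cI u_2|\le\Lambda|\cD(u_1-u_2)|\quad\text{for }u_1,u_2\in\cG_{2m}.
\end{equation}

\section{Classical and Viscosity Solutions}\label{sec:hjb}

In this section we solve \eqref{hjb} without reference to the control problem. We use the notion of viscosity solution in Definition 3.1 of \citet{BYH26}.

\begin{definition}\label{def:visc}
An upper semicontinuous $u\in\cG_m$ is a viscosity subsolution of \eqref{hjb} if
\[
\rho u(x)\le\cA\varphi(x)+f(x)+\cI\varphi(x)
\]
whenever $\varphi\in C^2(\R)$ and $u-\varphi$ has a global maximum at $x$. A lower semicontinuous $u\in\cG_m$ is a supersolution if the reverse inequality holds at global minima. A function $u$ with $|u(x)|\le C(1+|x|^m)$ for some $C$ is a viscosity solution with growth of order $m$ if its upper semicontinuous envelope $u^*$ is a subsolution and its lower semicontinuous envelope $u_*$ is a supersolution.
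\end{definition}

At a global maximum $x$ of $u-\varphi$ we have $u(x+y)-u(x)\le\varphi(x+y)-\varphi(x)$. So $\cD\varphi(x)$ is well defined, possibly infinite, and $\cI u(x)\le\cI\varphi(x)$. (We extend $H$ to $\pm\infty$ by its limits and put $0\cdot\infty=0$.) If $u\in C^2(\R)$, then also $\cA u(x)\le\cA\varphi(x)$. The reverse inequalities hold at minima. Consequently, every classical solution in $\cG_m$ is a viscosity solution.

We begin with existence, which is the main step.

\begin{lemma}\label{lem:exist}
Under Assumption~\ref{ass}, equation \eqref{hjb} has a solution $v\in C^2(\R)\cap\cG_m$.
\end{lemma}

\begin{proof}
\emph{Step 1: a monotone form of the equation.} Set
\[
\theta(x):=\frac{e^{-2\delta x^2/\sigma^2}}{\rho+\Lambda},\qquad \cB u:=u+\theta\,(f+\cI u-\rho u).
\]
Then \eqref{hjb} is equivalent to $(1-\theta\cA)u=\cB u$. The operator $\cB$ maps $\cG_m$ into itself and preserves continuity. With $\ell_p:=\ldp(x)\mdp(p)\in[0,\Lambda]$ and $\theta=\theta(x)$,
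\[
\cB u(x)=\theta f(x)+\sup_{p\ge0}\Bigl\{\bigl(1-\theta(\rho+\ell_p)\bigr)u(x)+\theta\ell_p\Bigl(\int u(x+y)\,\nu(dy)-p\bar y\Bigr)\Bigr\}.
\]
Since $\theta(\rho+\Lambda)\le1$, the coefficients of $u$ are nonnegative. Hence $\cB$ preserves order.

\emph{Step 2: the inverse of $1-\theta\cA$.} Introduce the scale function
\[
S(x):=\frac{\sqrt{2(\rho+\Lambda)}}{\sigma}\int_0^xe^{\delta\xi^2/\sigma^2}\,d\xi.
\]
It is a smooth diffeomorphism of $\R$ with $\cA S=0$ and $\frac{\sigma^2}2(S')^2=1/\theta$. By the chain rule,
\[
\theta\cA(U\circ S)=U''\circ S\quad\text{for }U\in C^2(\R).
\]
Let $h\in\cG_m$. Since $|S^{-1}(s)|\le|s|/S'(0)$, we have $\tilde h:=h\circ S^{-1}\in\cG_m$. Define $\cR h:=U\circ S$, where
\[
U(s):=\frac12\int_\R e^{-|s-r|}\tilde h(r)\,dr=\frac{e^{-s}}2\int_{-\infty}^se^{r}\tilde h(r)\,dr+\frac{e^{s}}2\int_s^\infty e^{-r}\tilde h(r)\,dr.
\]
The operator $\cR$ is linear and preserves order, and $U$ is continuous with polynomial growth. If $h$ is continuous, differentiating twice gives $U-U''=\tilde h$. Thus
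\begin{equation}\label{R1}
\cR h\in C^2(\R)\quad\text{and}\quad(1-\theta\cA)\cR h=h\qquad\text{for continuous }h\in\cG_m.
\end{equation}
Moreover,
\begin{equation}\label{R2}
\cR(1-\theta\cA)u=u\qquad\text{for }u\in C^2(\R)\text{ with }u,\cA u\in\cG_m.
\end{equation}
Indeed, as a function of $s=S(x)$, the difference of the two sides equals its own second derivative by \eqref{R1}. So it has the form $c_1e^s+c_2e^{-s}$, and polynomial growth forces $c_1=c_2=0$.

\emph{Step 3: iteration.} Let $w:=C\psi_m$, with $C>0$ so large that $|f|\le\rho w/2$. By \eqref{lip} and \eqref{barrier}, $|f+\cI(\pm w)|\le\rho w-\cA w$. Hence every Borel function $u$ with $|u|\le w$ satisfies
\begin{equation}\label{trap}
-(1-\theta\cA)w\le\cB(-w)\le\cB u\le\cB w\le(1-\theta\cA)w.
\end{equation}
Applying $\cR$ and using \eqref{R2} gives $|\cR\cB u|\le w$. Since $\cR\cB$ preserves order, the sequence
\[
u_0:=-w,\qquad u_{n+1}:=\cR\cB u_n
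\]
increases to a Borel function $v$ with $|v|\le w$. Dominated convergence gives $\cD u_n\to\cD v$, and so $\cB u_n\to\cB v$ pointwise. By \eqref{trap} and dominated convergence again, $v=\cR\cB v$. In particular $v$ is continuous, and therefore so is $\cB v$. Now \eqref{R1} shows that $v\in C^2(\R)$ and $(1-\theta\cA)v=\cB v$.
\end{proof}

From now on $v$ denotes this solution, and $\psi:=\psi_{2m}$. Every $u\in\cG_m$ satisfies $u(x)/\psi(x)\to0$ as $|x|\to\infty$.

\begin{lemma}\label{lem:comp}
Under Assumption~\ref{ass}, if $\underline u\in\cG_m$ is a viscosity subsolution and $\overline u\in\cG_m$ is a viscosity supersolution of \eqref{hjb}, then $\underline u\le v\le\overline u$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ and $\varphi:=v+\varepsilon\psi$. The function $\underline u-\varphi$ is upper semicontinuous and tends to $-\infty$ at infinity, so it has a global maximum. At the maximum point, the subsolution property, \eqref{lip} and \eqref{barrier} give
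\[
\rho\underline u\le\cA\varphi+f+\cI\varphi\le\cA v+f+\cI v+\varepsilon\bigl(\cA\psi+\Lambda|\cD\psi|\bigr)\le\rho\varphi.
\]
So the maximum is nonpositive, and $\underline u\le v+\varepsilon\psi$ on $\R$. Similarly, at a global minimum of $\overline u-(v-\varepsilon\psi)$,
\[
\rho\overline u\ge\cA v+f+\cI v-\varepsilon\bigl(\cA\psi+\Lambda|\cD\psi|\bigr)\ge\rho(v-\varepsilon\psi),
\]
so $\overline u\ge v-\varepsilon\psi$ on $\R$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:unique}
Under Assumption~\ref{ass}, $v$ is the only viscosity solution of \eqref{hjb} with growth of order $m$. It is also the only solution in $C^2(\R)\cap\cG_m$ of \eqref{hjb}, and the only one of the linear equation $\rho u=\cA u+f+\cI v$.
\end{theorem}

\begin{proof}
Classical solutions in $\cG_m$, including $v$, are viscosity solutions. For any viscosity solution $u$, Lemma~\ref{lem:comp} gives $u\le u^*\le v\le u_*\le u$. For the linear equation, repeat the proof of Lemma~\ref{lem:comp} with $\cI v$ in place of $\cI\varphi$.
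\end{proof}

\begin{remark}
Definition 4.1 of \citet{BYH26} has $\cI u(x)$ in place of $\cI\varphi(x)$. By the inequalities after Definition~\ref{def:visc}, $v$ is a solution in that sense, and any solution in that sense is a solution in ours. So Theorem~\ref{thm:unique} holds for both definitions.
\end{remark}

\section{Verification Result}\label{sec:ver}

It remains to identify $v$ with $V$. Define the feedback prices
\begin{equation}\label{feedback}
p^*(x):=\hat p\bigl(\cD v(x)/\bar y\bigr),\qquad q^*(x):=\hat q\,g(x).
\end{equation}
By Lemma~\ref{lem:price} they are continuous, $p^*(x)$ is the unique maximizer in $H(\cD v(x))$, and $q^*(x)$ is the unique maximizer of $(1-\mc(q/g(x)))q$. (In the trivial case $\bar y=0$ the bid has no effect, and we set $p^*:=0$.) Thus \eqref{hjb} gives, for all $x\in\R$ and $p,q\ge0$,
\begin{equation}\label{pointwise}
F(x,p,q)\le\rho v(x)-\cA v(x)-\ldp(x)\mdp(p)\cD v(x),
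\end{equation}
with equality at $(p,q)=(p^*(x),q^*(x))$.

\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\delta,\sigma,\rho>0$. Then the value function \eqref{value} belongs to $C^2(\R)\cap\cG_m$, and:
\begin{enumerate}
\item[{\rm(i)}] $V$ is the unique viscosity solution of \eqref{hjb} with growth of order $m$;
\item[{\rm(ii)}] $V$ is the unique solution in $C^2(\R)\cap\cG_m$ of \eqref{hjb}, and also of $\rho u=\cA u+f+\cI V$;
\item[{\rm(iii)}] for each $x\in\R$, equation \eqref{state} with the feedback $p^*$ has a pathwise unique strong solution $X^*$, and the strategy $(p^*(X^*_{t-}),q^*(X^*_{t-}))_{t\ge0}$ belongs to $\cU$ and attains $V(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(p,q)$ be any predictable $\R_+^2$-valued process and let $X$ solve \eqref{state}. The stopping times $\tau_n:=n\wedge\inf\{t:|X_t|>n\}$ increase to infinity. For $\varphi\in C^2(\R)\cap\cG_{2m}$, It\^o's formula gives
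\begin{equation}\label{dynkin}
\varphi(x)=\E\bigl[e^{-\rho\tau_n}\varphi(X_{\tau_n})\bigr]+\E\int_0^{\tau_n}e^{-\rho t}\bigl(\rho\varphi-\cA\varphi-\mdp(p_t)\ldp\cD\varphi\bigr)(X_t)\,dt.
\end{equation}
The stochastic integrals have mean zero because $|X_{t-}|\le n$ for $0<t\le\tau_n$, while $\varphi'(\xi)$ and $\Lambda\int|\varphi(\xi+y)-\varphi(\xi)|\,\nu(dy)$ are bounded for $|\xi|\le n$.

First take $\varphi=\psi$. By \eqref{barrier}, the integrand in \eqref{dynkin} is at least $\frac\rho2e^{-\rho t}\psi(X_t)$. With monotone convergence, we obtain
\begin{equation}\label{moment}
\E\bigl[e^{-\rho\tau_n}\psi(X_{\tau_n})\bigr]\le\psi(x),\qquad\E\int_0^\infty e^{-\rho t}\psi(X_t)\,dt\le\frac2\rho\,\psi(x).
\end{equation}
For each $\varepsilon>0$ there is $C_\varepsilon$ with $|v|\le\varepsilon\psi+C_\varepsilon$. Since $\E e^{-\rho\tau_n}\to0$, the first bound implies $\E[e^{-\rho\tau_n}v(X_{\tau_n})]\to0$. Since $F\le f\le C\psi$ for some $C$, the second bound shows that the positive part of $e^{-\rho t}F(X_t,p_t,q_t)$ is integrable. So $J(x;p,q)\in[-\infty,\infty)$ is well defined.

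Now take $\varphi=v$ in \eqref{dynkin}. By \eqref{pointwise},
\begin{equation}\label{verify}
v(x)\ge\E\bigl[e^{-\rho\tau_n}v(X_{\tau_n})\bigr]+\E\int_0^{\tau_n}e^{-\rho t}F(X_t,p_t,q_t)\,dt.
\end{equation}
Let $n\to\infty$, applying monotone convergence to $F^+$ and $F^-$ separately. This gives $v(x)\ge J(x;p,q)$, and hence $v\ge V$.

The process $X^*$ exists and is unique by the construction in Section~\ref{sec:form}. The strategy in (iii) is predictable, so \eqref{moment} applies to it. It belongs to $\cU$ because $q^*$ is bounded and $p^*$ is at most a multiple of $|\cD v|$, hence of $\psi$. Since $X^*_{t-}=X^*_t$ for almost every $t$, equality holds in \eqref{verify} for this strategy, and its payoff is $v(x)$. Thus $V=v$ and (iii) holds. Parts (i) and (ii) now follow from Theorem~\ref{thm:unique}.
\end{proof}

\begin{remark}
In view of Remark~\ref{rem:ass}, parts (i), (ii) and (iii) contain Theorems 3.1, 4.1 and 4.2 of \citet{BYH26}, respectively. We evaluate the feedback at the left limit so that it is predictable. Their Lemma 2.2 also asserts that $p^*$ is locally Lipschitz. That assertion serves only to construct $X^*$, and we neither use nor prove it.
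\end{remark}

\section{An Example}\label{sec:ex}

The numerical study of \citet{BYH26} takes $\mdp(p)=1-e^{-\alpha_1p}$ and $\mc(q)=1-e^{-\alpha_2q}$ with $\alpha_1,\alpha_2>0$. The other coefficients are continuous, with $\ldp$ and $g$ bounded, $\lc$ of linear growth and $\Phi$ quadratic. Suppose that $\nu$ has a positive mean and a finite fourth moment. Then Assumption~\ref{ass} holds with $m=2$, and \eqref{feedback} reduces to their formulas
\[
q^*(x)=\frac{g(x)}{\alpha_2},\qquad e^{\alpha_1p^*(x)}+\alpha_1p^*(x)=1+\frac{\alpha_1}{\bar y}\bigl(\cD V(x)\bigr)^+.
\]
For $m\ge2$, the condition on $\rho$ quoted in Remark~\ref{rem:ass} forces the discount rate to exceed the largest arrival rate of providers. By Theorem~\ref{thm:main}, these prices are optimal for every $\rho>0$.

\end{document}
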